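# An Asymptotically Exact Speed–Deviation Law for Trust-Based Consensus with Forged Identities on High-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust-based consensus protocols accumulate physical evidence about each neighbor, so they must know who sent each packet. We study average consensus among $L$ robots when identities can be forged. In every slot, each robot receives one packet. With probability $p$, which may be arbitrarily small, it comes from a random legitimate neighbor. Otherwise an adversary writes it, possibly by copying a current legitimate packet. Its trust value has a known law $P$ in the first case and $Q$ in the second, with bounded likelihood ratio. We prove that the smallest worst-case mean-square deviation that any protocol can achieve after $t$ slots is
$$(1+o(1))\,\frac{\eta^2\sigma^2}{Lt},\qquad \sigma^2=\frac{1-p}{p^2\,\chi^2(P\|Q)},$$
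where $\eta$ bounds the initial states. This holds on every network with doubly stochastic weights spread over about $d$ neighbors and with mixing time $m$, provided $(m\log L)^{15}\ll t/\sigma^2\ll d$. The lower bound allows unlimited memory and message length. The matching protocol needs to know the network and sends long messages. A version with scalar messages and no identities is within a factor $O(m^2\log L)$ of the optimum.

## I. Introduction

Teams of robots agree on speeds, headings and shared estimates by averaging what they hear, and an attacker with a radio can steer that agreement. The physical channel offers a defense. Features of a received signal indicate, with some noise, whether a transmission is legitimate [2], [3].

Ballotta, Vékássy, Gil and Yemini [1] describe the price of this noise as a tradeoff between speed and deviation. Robots that wait for evidence finish close to the nominal consensus, while robots that act early finish farther from it. Their analysis gives upper bounds for one family of update rules, so it does not say what an arbitrary protocol could achieve. It also files each trust observation under the true identity of its sender, which a spoofer may be able to imitate.

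We remove the assumption on identities and determine the tradeoff over all protocols, including its leading constant, for high-degree networks and a range of deadlines.

### A. Related work

Yemini et al. [2] prove that accumulated trust observations eventually classify all neighbors correctly. Paper [1] replaces their initial observation window with a vanishing confidence parameter. Hadjicostis and Domínguez-García [4] recover the exact average once the classifications settle. Other works share trust opinions [5], [6] or treat intermittent attacks [7]. All these protocols keep evidence for each identified sender. Reference [8] uses trust values for binary testing at a fusion center.

The closest lower bound is that of Boczkowski et al. [9] for populations that sample noisy messages. They show that detecting $s$ informed agents among $n$ takes order $n/s^2$ rounds. Their bound needs noise on every symbol, so it degrades as the alphabet grows. Binary consensus in that model is studied in [10]. References [11], [12] analyze particular averaging rules under zero-mean channel noise, and [13] treats gossip averaging with a small corrupted fraction and no trust values. Exact error exponents for Byzantine hypothesis testing with authentication appear in [14]. None of these results gives the minimax deviation for unrestricted messages when most packets may be forged.

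We borrow several ideas. Signed weights that cancel contamination are used in learning with noisy labels [15]. Clipping around one's own state appears in [16], and shrinking ranges in quantized consensus [17]. Attacks that run honest code on false inputs are classical [18].

### B. Contribution

Our main result, Theorem 1, is the law stated in the abstract. Within its range, the topology does not affect the leading term. The proof has two parts.

The lower bound uses an attack that selects a sparse set of robots, gives each a phantom twin with the opposite initial state, and floods the network with the packets of both. Packet contents then carry no information about which twin is real, however long they are.

The upper bound runs the nominal protocol slowly and centers each received value at a forecast of its claimed sender's state. The forecasts travel through the same attacked network, so some of them are wrong. An *audit* finds out which ones are reliable. The robots estimate how much noise entered each forecast, then how much noise entered that estimate, and so on. The cascade ends because the adversary's noise budget shrinks at each level.

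*Organization.* Section II gives the model, Section III the protocol, and Section IV the results. Section V evaluates them for the trust laws of [1]. Section VI discusses limitations and Section VII concludes. Proofs are in the appendices.

## II. System Setup and Objective

*Multi-robot system.* There are $L\ge3$ legitimate robots with initial states $x_0^i\in[-\eta,\eta]$. The nominal protocol with weight matrix $W$ produces the states
$$\xi_k=W^kx_0. \tag{NOM}$$

**Assumption 1 (Network).** The matrix $W$ is doubly stochastic and primitive. If $d$ is the largest number of nonzero entries in a column, then $W_{ij}\le\kappa/d$ for all $i,j$.

The uniform weights of [1] on a strongly connected regular digraph satisfy this with $\kappa=1$. The nominal consensus is $x^*=\frac1L\sum_ix_0^i$.

The *mixing time* $m$ is the least positive integer for which any two rows of $W^m$ are within total variation distance $1/2$. It equals $1$ on the complete graph with uniform weights. It is $O(\log L)$ when the second singular value of $W$ is bounded away from $1$. We write $\mu=m\log L$.

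*Attack model.* Time is divided into slots. In each slot, every robot $j$ emits a packet $M^j$. The adversary sees these packets, the initial states and the entire past. It then prepares a forged packet $F^i$ for each robot $i$. Independently across robots, robot $i$ receives one packet together with a trust value $\alpha$:

- with probability $pW_{ij}$, it receives $M^j$ and $\alpha\sim P$;
- with probability $1-p$, it receives $F^i$ and $\alpha\sim Q$.

The robot observes only the packet and $\alpha$. A packet may name a sender, but the adversary can write any name. As in [1], the adversary cannot alter trust values.

**Assumption 2 (Trust).** The laws $P\ne Q$ are known, the density $dP/dQ$ exists and is bounded, and $0<p\le p_0<1$.

Define
$$\ell=\frac{dP}{dQ}-1,\qquad \chi^2=\mathbb E_Q[\ell^2],\qquad \sigma^2=\frac{1-p}{p^2\chi^2}. \tag{1}$$
Constants $c,C>0$, and those in $O(\cdot)$, depend only on $P,Q,\kappa,p_0$. In particular, they are uniform as $p\to0$.

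*Consensus task.* A protocol gives each robot a randomized program that takes its initial state, emits packets, and outputs a value $x_t^i$ after $t$ slots. Programs may depend on $i,W,p,P,Q,\eta,t$. Memory, computation and packet length are unrestricted. Random seeds are independent across robots, so there are no pre-shared keys.

We study the minimax deviation $\Delta(t)$, defined by
$$\Delta(t)^2=\inf_{\text{protocol}}\ \sup_{x_0,\ \text{attack}}\ \max_i\ \mathbb E\big[(x_t^i-x^*)^2\big].$$
Let $T=t/\sigma^2$ be the normalized deadline. The protocol and the proofs are written for $\eta=1$. The general case follows by scaling.

## III. Resilient Consensus Protocol

### A. Cancelling Forgeries: The Signed Weights

Each packet is weighted by
$$w(\alpha)=\frac{\ell(\alpha)}{p\chi^2}.$$
Suspicious packets therefore receive negative weight. Let $\omega=\sup|w|$ and $\tau^2=p\,\mathbb E_P[w^2]$. Assumption 2 gives $\tau\le\omega\le C\sigma$ and $\sigma\ge c$.

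**Lemma 1 (Forgeries have zero mean).** *Condition on the past and on all packets prepared for the current slot. Let $(Y,\alpha)$ be the reception of robot $i$, and let $g$ be a bounded real function that is fixed under this conditioning. Then*
$$\mathbb E[w(\alpha)g(Y)]=\sum_jW_{ij}\,g(M^j), \tag{2}$$
$$\mathbb E[w(\alpha)^2g(Y)^2]=\sigma^2g(F^i)^2+\tau^2\sum_jW_{ij}\,g(M^j)^2. \tag{3}$$

*Proof.* We have $\mathbb E_Q\ell=0$ and $\mathbb E_P\ell=\chi^2$. Hence $\mathbb E_Qw=0$, $p\,\mathbb E_Pw=1$ and $(1-p)\mathbb E_Qw^2=\sigma^2$. Now condition on the origin of the packet. ∎

The adversary can thus add noise but no bias. The noise grows with the range of values that a robot accepts, so the rest of the design keeps that range small.

### B. Limiting Noise: The Confidence Windows

Let $\operatorname{clip}_a$ denote projection onto the Euclidean ball of radius $a$ about the origin. Set
$$\rho=2^{-1/(2m)},\qquad K=\lceil6m\log_2L\rceil,$$
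so that $\rho^K\le L^{-3}$.

The routine $\mathrm{AVG}(r,n)$ takes a vector $z_0^i$ at each robot and runs $K$ stages of $n$ slots. In stage $k=0,\dots,K-1$, robot $i$ repeatedly emits $z_k^i$. It turns each reception into an increment
$$X=\frac{w(\alpha)}n\operatorname{clip}_{r_k}(Y-z_k^i),\qquad r_k=8r\rho^k. \tag{4}$$
It obtains $z_{k+1}^i$ by adding the $n$ increments to $z_k^i$. Here and below, a malformed packet gives a zero increment.

The routine returns $z_K^i$ and an *energy vector* $V^i$. The latter is the sum of the entrywise squares of all increments of robot $i$.

### C. Earning Confidence: The Audits

Fix
$$n=\lceil\sigma^2T^{4/5}\rceil,\quad \delta=T^{-1/5},\quad H=\lceil\log_2L\rceil,\quad \Lambda=\frac{128\log L}{\delta^2},\quad \zeta=\frac{128\,m\omega^2\Lambda}{n}.$$
Note that $\zeta=O(\mu T^{-2/5})$.

The routine $\mathrm{AUDIT}(r)$ takes vectors $a_0^i\in\mathbb R^L$ of Euclidean norm at most $r\le1$ and estimates their sum. Put $R_0=r$ and $R_h=2^{1-h}\zeta r^2$ for $h\ge1$. For $h=0,\dots,H-1$, the robots run $\mathrm{AVG}(R_h,n)$ on the inputs $a_h^i$ and set
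$$\hat A_h^i=Lz_K^i,\qquad a_{h+1}^i=\Lambda V^i.$$
Thus $\hat A_h^i$ estimates $A_h=\sum_ja_h^j$, and $A_{h+1}$ measures the noise in run $h$.

The estimate of robot $i$ is $\hat A_0^i$. The robot *certifies* coordinate $j$ if $[\hat A_h^i]_j\le1/2$ for all $1\le h<H$. Different robots may certify different coordinates.

### D. The Complete Protocol

**Phase 1 (forecasts).** For $k=0,\dots,K-1$, run an audit in which the input of robot $j$ is $x_0^j$ times column $j$ of $W^k$. These inputs sum to $\xi_k$. Use $r=1$ for $k=0$ and $r=\sqrt{\kappa/d}$ for $k\ge1$. These are valid norm bounds, because the columns of $W$ have squared norm at most $\kappa/d$ and $W$ is a Euclidean contraction.

If robot $i$ certifies coordinate $j$ in audit $k$, it sets $c_k^{ij}$ to its estimate of that coordinate and sets $b_k^{ij}=\delta$. Otherwise it sets $c_k^{ij}=0$ and $b_k^{ij}=1$.

**Phase 2 (guided averaging).** Start from $y_0=x_0$. In stage $k=0,\dots,K-1$, robot $j$ emits the pair $(j,y_k^j)$ for $n_k$ slots. Robot $i$ computes
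$$y_{k+1}^i=\sum_jW_{ij}c_k^{ij}+\frac1{n_k}\sum w(\alpha)\operatorname{clip}_{b_k^{iJ}+k\delta/K}\big(Y-c_k^{iJ}\big). \tag{5}$$
The last sum runs over the pairs $(J,Y)$ received in the stage for which $W_{iJ}>0$. We take $n_k=n$ for $k\ge1$. The first stage receives all $n_0$ slots that the rest of the protocol leaves unused.

**Phase 3 (agreement).** Run $\mathrm{AVG}(2\delta,n)$ on $y_K$ and project the result onto $[-1,1]$.

We use this protocol when
$$C\mu^{15}\le T\le d \tag{6}$$
for a sufficiently large $C$. There are $O(\mu^3)$ stages of length $n$, so
$$n_0=\big(1-O(\mu^3T^{-1/5})\big)\,t\ \ge\ t/2\ \ge\ n. \tag{7}$$
Condition (6) also gives $\delta\le1/4$, $\zeta\le1/2$, $\kappa\le d$ and $HK\le T\le L$.

**Remark 1 (Role of certification).** Without forecasts, (3) allows the first stage a variance proportional to $\sigma^2+\tau^2$. Centering at an unverified forecast can require a window of radius $2$, which lets the adversary cause $4\sigma^2$. Certified forecasts remove the $\tau^2$ term while keeping every first-stage window radius at most $1$. They also make the later stages contribute negligible noise.

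## IV. Analysis

Assumptions 1 and 2 hold throughout, and every guarantee holds under every attack.

Order receptions by slot and then by robot. For an increment $X$, let $\tilde X$ be $X$ minus its conditional mean given the past. The past includes all packets prepared for the current slot. The variables $\tilde X$ are martingale differences.

### A. Convergence to Consensus

**Proposition 1 (Averaging).** *Consider $\mathrm{AVG}(r,n)$ for any $n\ge1$. Let $Z=\frac1L\sum\tilde X$, summed over all increments of all robots. For any inputs,*
$$\|V^i\|_1\le\frac{128\,m\omega^2r^2}{n},\qquad \mathbb E\|Z\|^2\le\frac{128\,m\omega^2r^2}{Ln}. \tag{8}$$
*If the inputs are within distance $2r$ of each other, then with probability at least $1-2LKe^{-cn/(m^2\sigma^2)}$,*
$$\Big\|z_K^i-\frac1L\sum_jz_0^j-Z\Big\|\le8rL^{-3}\quad\text{for all }i. \tag{9}$$

*Proof.* See Appendix A. ∎

This routine is already a resilient protocol. It sends one scalar per slot and keeps no record of any neighbor. It depends on the network only through $m$ and $L$.

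**Corollary 1 (Scalar protocol).** *Suppose $Cm^3\log^2L\le T\le L$. Then $\mathrm{AVG}(\eta,\lfloor t/K\rfloor)$ applied to $x_0$, followed by projection onto $[-\eta,\eta]$, has mean-square deviation at most*
$$Cm^2\log L\cdot\frac{\eta^2\sigma^2}{Lt}.$$

*Proof.* By (8), $\mathbb EZ^2=O(mK/(LT))$. The failure probability in Proposition 1 is at most $L^{-4}$. This probability and the squared remainder in (9) are both $O(1/(LT))$. ∎

### B. Achievable Deviation From Nominal Consensus

The adversary can prevent a few forecasts from being certified. With high probability, it cannot get a wrong one certified.

**Proposition 2 (Audits).** *Under (6), with probability at least $1-L^{-5}$, $\mathrm{AUDIT}(r)$ has both of the following properties.*

1. *If robot $i$ certifies coordinate $j$, then $|[\hat A_0^i-A_0]_j|\le\delta$.*
2. *There is a set $U$ with $|U|\le8\zeta r^2L$ such that every robot certifies every coordinate outside $U$.*

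*Proof.* See Appendix B. ∎

The factor $r^2$ is essential. For $k\ge1$, only $O(\zeta L/d)$ forecasts are uncertified. Hence only $O(\zeta L)$ robots have a neighbor that needs a wide window.

**Proposition 3 (Achievable deviation).** *Under (6), the protocol of Section III-D satisfies, for every $x_0$ and $i$,*
$$\mathbb E\big[(x_t^i-x^*)^2\big]\le\big(1+C\mu^3T^{-1/5}\big)\frac{\eta^2\sigma^2}{Lt}.$$

*Proof.* See Appendix C. ∎

### C. The Speed–Deviation Law

The lower bound needs no assumption on the mixing time.

**Proposition 4 (Unavoidable deviation).** *If $\log L\le T\le d$, then*
$$\Delta(t)^2\ge\big(1-C(T/d)^{1/8}\big)\frac{\eta^2\sigma^2}{Lt}.$$

*Proof.* See Appendix D. ∎

**Theorem 1 (Speed–deviation law).** *Let Assumptions 1 and 2 hold, let $\sigma^2$ be given by (1), and let $T=t/\sigma^2$. If $C(m\log L)^{15}\le T\le d$, then*
$$1-C\Big(\frac Td\Big)^{1/8}\ \le\ \frac{Lt\,\Delta(t)^2}{\eta^2\sigma^2}\ \le\ 1+C\,\frac{(m\log L)^3}{T^{1/5}}.$$
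*In particular, the middle ratio tends to $1$ along any sequence of networks, probabilities $p\le p_0$ and deadlines with $(m\log L)^{15}\ll T\ll d$.*

*Proof.* Combine Propositions 3 and 4. ∎

The function $\Delta$ is nonincreasing, because robots may idle. The optimal time to reach root-mean-square deviation $\epsilon\eta$ is therefore
$$(1+o(1))\,\frac{1-p}{p^2\chi^2L\epsilon^2}\qquad\text{whenever}\quad\mu^{15}\ll\frac1{L\epsilon^2}\ll d.$$

Paper [1] constrains trust values in $[0,1]$ only through their means, $1/2+E_{\mathcal L}$ and $1/2+E_{\mathcal M}$. The theorem extends to that description.

**Corollary 2 (Known means).** *Suppose that only the means of $P$ and $Q$ are known, with $-1/2<E_{\mathcal M}<0<E_{\mathcal L}$. Let the supremum in $\Delta(t)$ also range over all laws on $[0,1]$ with these means. Then Theorem 1 holds with*
$$\sigma^2=\frac{(1-p)\,(1/4-E_{\mathcal M}^2)}{p^2\,(E_{\mathcal L}-E_{\mathcal M})^2},$$
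*and with constants that depend only on the two means, $\kappa$ and $p_0$.*

*Proof.* This is (1) for the two Bernoulli laws with the given means, which proves the lower bound. For the upper bound, each robot replaces $\alpha$ by a coin with success probability $\alpha$. This turns every admissible pair of laws into the Bernoulli pair. ∎

**Remark 2 (Consensus without detection).** Take $S=\{j\}$ in the attack of Appendix D. By (14), the executions with $x_0^j=\eta$ and $x_0^j=-\eta$ give any other robot views at squared Hellinger distance $O(T/d)$. So when $T\ll d$, the adversary can hide the sign of any one chosen robot's state from all the others. The team attains the accuracy of Theorem 1 nonetheless.

## V. Example

The simulations in [1] use $P=\mathrm{Beta}(1.5,1)$ and $Q=\mathrm{Beta}(0.75,1)$. For these laws, $\ell(\alpha)=2\alpha^{3/4}-1$ and $\chi^2=1/3$. In the range of Theorem 1, the optimal mean-square deviation is asymptotic to
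$$\frac{3(1-p)}{p^2}\cdot\frac{\eta^2}{Lt}.$$
The coefficient is $6$ when half of the packets are forged and $270$ when nine in ten are. At $p=1/2$ we also have $\tau^2=6$, so the forecasts halve the worst-case variance of the first stage.

If only the means $3/5$ and $3/7$ are known, Corollary 2 replaces $\chi^2$ by $3/25$. The same guarantee then takes $25/9$ times as long.

## VI. Current Limitations and Outlook

Our results concern random single-packet receptions with forgeable identities. They give no lower bound for the model of [1], in which senders are identified. The attack uses same-slot replay and the absence of pre-shared keys.

The exact constant is proved only for doubly stochastic weights and $\mu^{15}\ll T\ll d$, which excludes bounded degrees. The exponent $15$ is not optimized, and the optimal protocol sends vectors of length $L$. We do not determine the constant for unbalanced weights or for $T$ comparable to $d$.

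The assumption that trust values cannot be manipulated matters. Suppose the adversary of Appendix D could tag its phantom packets with the law $Q_i$ defined there, which is close to $Q$. The view of each robot outside $S$ would then be independent of the states in $S$. A worst-case deviation of at least $\eta|S|/L$ would persist at all times.

## VII. Conclusions

When identities can be forged, the tradeoff between speed and deviation binds every protocol. On balanced high-degree networks, and in the range of Theorem 1, time multiplied by optimal mean-square deviation is asymptotically $\eta^2(1-p)/(Lp^2\chi^2)$. Signed trust weights and audited confidence windows attain this value without classifying any sender as legitimate or malicious.

## Appendix A: Proof of Proposition 1

We use the following inequality [19, Theorem 3.5]. If martingale differences in a Euclidean space satisfy $\|D_s\|\le b$ for $s=1,\dots,n$, then
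$$\mathbb P\Big[\Big\|\sum_sD_s\Big\|\ge a\Big]\le2e^{-a^2/(2nb^2)}. \tag{10}$$

An increment in stage $k$ has norm at most $\omega r_k/n$. Since $1-\rho^2\ge1/(2m)$, we have $\sum_kr_k^2\le128mr^2$. This proves the first bound in (8). Orthogonality of martingale differences gives $\mathbb E\|Z\|^2\le L^{-2}\sum_i\mathbb E\|V^i\|_1$, which proves the second.

Let $e_k^i$ be the sum of the centered increments of robot $i$ in stage $k$. Put $\gamma=\rho(1-\rho)/8\ge c/m$. By (10) and a union bound, with probability at least $1-2LKe^{-\gamma^2n/(8\omega^2)}$,
$$\|e_k^i\|\le\gamma r_k\quad\text{for all }i,k.$$
We work on this event.

Write $\operatorname{diam}z=\max_{i,j}\|z^i-z^j\|$. Multiplication by $W$ does not increase the diameter, and multiplication by $W^m$ at least halves it. Hence $\operatorname{diam}(W^kz)\le2\rho^{2k}\operatorname{diam}z$.

We prove by induction that $\operatorname{diam}z_k\le r_k$. This holds for $k=0$. If it holds for all $l<k$, no legitimate packet is clipped in those stages. Then (2) gives $z_{l+1}=Wz_l+e_l$, and so
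$$\operatorname{diam}z_k\le4r\rho^{2k}+\sum_{l<k}2\rho^{2(k-1-l)}\cdot16\gamma r\rho^l\le4r\rho^k+\frac{32\gamma r\rho^{k-1}}{1-\rho}=r_k.$$

Since $W$ is doubly stochastic, the average of $z_K$ equals the average of $z_0$ plus $Z$. Each $z_K^i$ lies within $r_K\le8rL^{-3}$ of that average. ∎

## Appendix B: Proof of Proposition 2

*Size of the inputs.* By (8),
$$\|a_{h+1}^i\|_1\le\zeta R_h^2\le R_{h+1}.$$
This holds deterministically, so every run satisfies the hypothesis of (9). For $h\ge1$, the vector $A_h$ is nonnegative and $\|A_h\|_1\le LR_h$. In particular, every coordinate of $A_H$ is at most $L2^{-H}\le1$.

*Noise in one coordinate.* Fix a run $h$ and a coordinate $j$. Let $X$ range over coordinate $j$ of all increments in that run, and put $\lambda=32\log L/\delta$. Since $|X|\le8\omega/n$, condition (6) gives $\lambda|X|\le1/2$.

The standard inequality $e^{u-u^2}\le1+u$, valid for $u\ge-1/2$, yields
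$$\mathbb E\big[e^{\pm\lambda X-\lambda^2X^2}\mid\text{past}\big]\le e^{\pm\lambda\mathbb E[X\mid\text{past}]}.$$
Thus $\exp(\pm\lambda\sum\tilde X-\lambda^2\sum X^2)$ has expectation at most $1$. We have $\sum\tilde X=L[Z]_j$ and $\sum X^2=[A_{h+1}]_j/\Lambda$. By Markov's inequality, except with probability $2L^{-8}$,
$$|L[Z]_j|\le\frac{8\log L}\lambda+\frac\lambda\Lambda[A_{h+1}]_j=\frac\delta4\big(1+[A_{h+1}]_j\big).$$

We combine this with (9) and $8L^{-2}\le\delta/4$. For all $i$, $j$ and $h<H$,
$$\big|[\hat A_h^i-A_h]_j\big|\le\frac\delta2\big(1+[A_{h+1}]_j\big). \tag{11}$$
The total failure probability is at most
$$H\big(2L^{-7}+2LKe^{-cT^{4/5}/m^2}\big)\le L^{-5}.$$

*Certified coordinates are accurate.* Suppose robot $i$ certifies $j$. We know that $[A_H]_j\le1$. If $[A_{h+1}]_j\le1$ and $h\ge1$, then (11) gives $[A_h]_j\le1/2+\delta\le1$. Backward induction yields $[A_1]_j\le1$. Property 1 now follows from (11) with $h=0$.

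*Most coordinates are certified.* Let $U$ be the set of $j$ such that $[A_h]_j>1/4$ for some $1\le h\le H$. Then
$$|U|\le4L\sum_{h\ge1}R_h=8\zeta r^2L.$$
For $j\notin U$, (11) gives $[\hat A_h^i]_j\le1/4+\delta\le1/2$ for all $i$ and all $1\le h<H$. ∎

## Appendix C: Proof of Proposition 3

All $K$ audits succeed with probability at least $1-L^{-4}$. Condition on a history of Phase 1 in which they do. Then
$$|\xi_k^j-c_k^{ij}|\le b_k^{ij}\quad\text{for all }i,j,k.$$
The exceptional sets satisfy $|U_0|\le8\zeta L$, and $|U_k|\le8\kappa\zeta L/d$ for $k\ge1$.

*Legitimate packets are not clipped.* Let $e_k^i$ be the sum of the centered increments of robot $i$ in (5). All windows have radius at most $2$, and $n_k\ge n$. By (10), $|e_k^i|\le\delta/K$ for all $i,k$, except with probability
$$2LKe^{-n\delta^2/(32\omega^2K^2)}\le2LKe^{-cT^{2/5}/\mu^2}\le L^{-4}.$$

On this event, we claim that $\|y_k-\xi_k\|_\infty\le k\delta/K$. The claim holds for $k=0$. If it holds for $k$, every legitimate packet of stage $k$ lies in its window. Then (2) gives
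$$y_{k+1}^i=\sum_jW_{ij}c_k^{ij}+\sum_jW_{ij}\big(y_k^j-c_k^{ij}\big)+e_k^i=[Wy_k]_i+e_k^i,$$
which proves the claim for $k+1$. The forecasts cancel separately at each receiver, so the robots need not agree on them.

It follows that $\operatorname{diam}y_K\le2\delta+4L^{-6}\le4\delta$. Proposition 1 therefore applies to Phase 3.

Let $Z'$ be $1/L$ times the sum of all centered increments of Phases 2 and 3. The matrix $W$ preserves averages, and the final projection cannot increase the error. Hence, except with probability $O(L^{-4})$,
$$|x_t^i-x^*|\le|Z'|+16L^{-3}. \tag{12}$$

*Variance.* By orthogonality, $\mathbb E[Z'^2]$ is a sum of contributions from the stages. We bound them conditionally on Phase 1 only.

In the first stage of Phase 2, every window has radius at most $1$. The window for a sender outside $U_0$ has radius $\delta$. By (3) and the unit column sums of $W$, this stage contributes at most
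$$\frac1{L^2n_0}\sum_i\Big(\sigma^2+\tau^2\delta^2+\tau^2\sum_{j\in U_0}W_{ij}\Big)\le\frac{\sigma^2+\tau^2(\delta^2+8\zeta)}{Ln_0}.$$

In a stage $k\ge1$, at most $d|U_k|\le8\kappa\zeta L$ robots have a neighbor in $U_k$. Their windows have radius at most $2$. All windows of the remaining robots have radius at most $2\delta$. Each such stage therefore contributes at most
$$\frac{4\omega^2(\delta^2+8\kappa\zeta)}{Ln}.$$

By (8), Phase 3 contributes $O(m\omega^2\delta^2/(Ln))$.

We have $\omega^2/n=O(T^{-4/5})$ and $\delta^2+\zeta=O(\mu T^{-2/5})$. Together with (7), this gives
$$\mathbb E[Z'^2]\le\frac{1+O(\mu^3T^{-1/5})}{LT}+O\Big(\frac{\mu^2}{LT^{6/5}}\Big)=\frac{1+O(\mu^3T^{-1/5})}{LT}.$$

The error is at most $2$ on the failure events. Since $LT\le L^2$, these events and the remainder in (12) are absorbed in the error term. Finally, $1/(LT)=\sigma^2/(Lt)$. ∎

## Appendix D: Proof of Proposition 4

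Set $\varepsilon=(T/d)^{1/8}$ and $q=\varepsilon^2/T$. We may assume that $\varepsilon$ is below a small constant, since otherwise the claim is vacuous. Note that
$$q\le\varepsilon^2,\qquad qL\ge qd=\varepsilon^{-6},\qquad TLq^2\ge\varepsilon^{-4}.$$

*Choice of targets.* Put each robot in a set $S$ independently with probability $q$, and let $s_i=\sum_{j\in S}W_{ij}$. Three estimates hold.

- By Chebyshev's inequality, $\big||S|-qL\big|\le\varepsilon qL$, except with probability $\varepsilon^4$.
- We have $\operatorname{Var}s_i\le q\kappa/d$. By Markov's inequality, $\sum_i(s_i-q)^2\le\varepsilon Lq^2$, except with probability $\kappa\varepsilon^5$.
- By the Chernoff bound, $\mathbb P[s_i>\varepsilon]\le(eq/\varepsilon)^{\varepsilon d/\kappa}\le e^{-\varepsilon d/\kappa}$. Since $\varepsilon d\ge\varepsilon^{-7}\log L$, we get $\max_is_i\le\varepsilon$, except with probability $1/4$.

Fix a set $S$ with all three properties. It is nonempty and omits some robot. Since $\sum_is_i=|S|$, we have $\sum_is_i^2\le(1+3\varepsilon)Lq^2$. Also $\sum_{i\in S}s_i^2\le2\varepsilon Lq^2+2q^2|S|$. Therefore
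$$\sum_is_i^2+\sum_{i\in S}s_i^2\le(1+O(\varepsilon))\,Lq^2. \tag{13}$$

*The attack.* Fix any protocol. For $\theta\in\{-1,1\}^S$, let $x_0^j=\theta_j$ on $S$ and $x_0^j=0$ elsewhere.

For $j\in S$, let $j^+$ and $j^-$ be copies of robot $j$'s program with inputs $+1$ and $-1$ and independent seeds. The copy with input $\theta_j$ is the real robot. The adversary runs the other copy as a phantom.

Put $\varphi_i=(1-p+ps_i)/2$ and $u_i=ps_i/\varphi_i=O(\varepsilon)$. If $s_i=0$, the adversary sends robot $i$ a fixed dummy packet. Otherwise it draws $j\in S$ with probability $W_{ij}/s_i$. It sends the current packet of $j$'s phantom with probability $\varphi_i/(1-p)\le1$, and otherwise replays the current packet of the real robot $j$.

Call the program that produced a packet its *origin*, and count the dummy as a separate origin. The receptions of robot $i$ have the following law.

- An origin $j\notin S$ has probability $pW_{ij}$ and trust law $P$.
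- For $j\in S$ with $W_{ij}>0$, each of the origins $j^+$ and $j^-$ has probability $\varphi_iW_{ij}/s_i$. The trust law is $Q$ for the phantom and $Q_i=Q+u_i(P-Q)$ for the real copy.
- If $s_i=0$, the dummy has probability $1-p$ and trust law $Q$.

The adversary feeds the phantom of $j$ with independent receptions drawn from the law of robot $j$'s receptions. It can do so because it knows $\theta$ and all current packets.

Let $\mathcal D$ consist of the seeds of all $L+|S|$ programs and the origins and trust values of all their receptions. Every program has a fixed input, so induction over slots shows that $\mathcal D$ determines every packet. Hence the output of a robot outside $S$ is a function of $\mathcal D$ alone. The law of the seeds and origins does not depend on $\theta$.

*Information in the trust values.* Condition on the seeds and origins. The trust values are then independent, and those with origin $j^+$ or $j^-$ depend on $\theta$ only through $\theta_j$. Let $f_j^\pm$ be their joint density when $\theta_j=\pm1$.

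Write $\mathcal H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. This quantity is subadditive over product laws. Since $\ell\ge-1$,
$$\mathcal H^2(Q_i,Q)=\mathbb E_Q\frac{u_i^2\ell^2}{(1+\sqrt{1+u_i\ell})^2}\le\frac{u_i^2\chi^2}{4(1-u_i)}.$$
A program at position $i$ receives on average $2\varphi_it$ packets that originate from copies of robots in $S$. Moreover,
$$2\varphi_it\cdot\frac{u_i^2\chi^2}4=\frac{t\,p^2\chi^2s_i^2}{2\varphi_i}\le Ts_i^2.$$
There are two programs at each position in $S$ and one at every other position. Averaging over the origins gives
$$\mathbb E\sum_{j\in S}\mathcal H^2(f_j^+,f_j^-)\le\frac T{1-\max_iu_i}\Big(\sum_is_i^2+\sum_{i\in S}s_i^2\Big). \tag{14}$$

Now draw the signs $\theta_j$ independently with a common mean $\beta\in[-\varepsilon,\varepsilon]$. Given $\beta$ and the origins, the blocks of trust values are independent, with densities
$$f_{j,\beta}=\tfrac{1+\beta}2f_j^++\tfrac{1-\beta}2f_j^-.$$
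The Fisher information about $\beta$ in block $j$ is
$$\int\frac{(f_j^+-f_j^-)^2}{4f_{j,\beta}}\le\frac1{1-\varepsilon}\int\frac{(f_j^+-f_j^-)^2}{2(f_j^++f_j^-)}\le\frac{\mathcal H^2(f_j^+,f_j^-)}{1-\varepsilon}.$$
By (13) and (14), the Fisher information in $\mathcal D$ satisfies
$$I(\beta)\le(1+O(\varepsilon))\,TLq^2.$$

*From information to deviation.* Give $\beta$ the prior density $\varepsilon^{-1}\cos^2(\pi\beta/(2\varepsilon))$ on $[-\varepsilon,\varepsilon]$. This density vanishes at the endpoints and has Fisher information $\pi^2/\varepsilon^2$. The likelihood is a polynomial in $\beta$, so the van Trees inequality [20] applies. It states that every estimator $\hat\beta(\mathcal D)$ satisfies
$$\mathbb E(\hat\beta-\beta)^2\ge\frac1{\mathbb E\,I(\beta)+\pi^2/\varepsilon^2}.$$
Since $TLq^2\ge\varepsilon^{-4}$, the right side is at least $(1-O(\varepsilon))/(TLq^2)$.

Choose $i\notin S$ and take $\hat\beta=Lx_t^i/|S|$. Because $|S|/L\ge(1-\varepsilon)q$, we obtain
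$$\mathbb E\Big(x_t^i-\frac{\beta|S|}L\Big)^2\ge\frac{1-O(\varepsilon)}{LT}.$$
On the other hand, $x^*=\frac1L\sum_{j\in S}\theta_j$, so
$$\mathbb E\Big(x^*-\frac{\beta|S|}L\Big)^2\le\frac{|S|}{L^2}\le\frac{2\varepsilon^2}{LT}.$$

The triangle inequality in mean square now gives $\mathbb E(x_t^i-x^*)^2\ge(1-O(\varepsilon))/(LT)$. This expectation averages over $\theta$. Hence some initial state, together with its attack, has at least this mean-square deviation. ∎

## References

[1] L. Ballotta, Á. Vékássy, S. Gil, and M. Yemini, "Confidence boosts trust-based resilience in cooperative multi-robot systems," arXiv:2506.08807, 2025.

[2] M. Yemini, A. Nedić, A. Goldsmith, and S. Gil, "Characterizing trust and resilience in distributed consensus for cyberphysical systems," *IEEE Trans. Robot.*, vol. 38, 2022.

[3] S. Gil, S. Kumar, M. Mazumder, D. Katabi, and D. Rus, "Guaranteeing spoof-resilient multi-robot networks," *Auton. Robots*, vol. 41, 2017.

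[4] C. N. Hadjicostis and A. D. Domínguez-García, "Trustworthy distributed average consensus based on locally assessed trust evaluations," arXiv:2309.00920, 2023.

[5] F. Mallmann-Trenn, M. Cavorsi, and S. Gil, "Crowd vetting: Rejecting adversaries via collaboration with application to multi-robot flocking," arXiv:2012.06291, 2020.

[6] O. E. Akgün, A. K. Dayı, S. Gil, and A. Nedić, "Learning trust over directed graphs in multiagent systems," arXiv:2212.02661, 2022.

[7] O. E. Akgün, S. Aydın, S. Gil, and A. Nedić, "Multi-agent trustworthy consensus under random dynamic attacks," arXiv:2504.07189, 2025.

[8] M. Cavorsi et al., "Exploiting trust for resilient hypothesis testing with malicious robots," arXiv:2209.12285, 2022.

[9] L. Boczkowski, O. Feinerman, A. Korman, and E. Natale, "Limits for rumor spreading in stochastic populations," arXiv:1712.08507, 2017.

[10] A. Clementi et al., "Consensus needs broadcast in noiseless models but can be exponentially easier in the presence of noise," arXiv:1807.05626, 2018.

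[11] S. Kar and J. M. F. Moura, "Distributed consensus algorithms in sensor networks with imperfect communication: Link failures and channel noise," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[12] F. Mallmann-Trenn, Y. Maus, and D. Pajak, "Noidy conmunixatipn: On the convergence of the averaging population protocol," arXiv:1904.10984, 2019.

[13] B. Haeupler, M. Kaufmann, R. R. Ravi, and U. Schaller, "Adversarially-robust gossip algorithms for approximate quantile and mean computations," arXiv:2502.15320, 2025.

[14] A. Mallick and I. Chebolu, "What information survives authenticated Byzantine communication?" arXiv:2611.30473, 2026.

[15] N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari, "Learning with noisy labels," in *Proc. NeurIPS*, 2013.

[16] L. He, S. P. Karimireddy, and M. Jaggi, "Byzantine-robust decentralized learning via ClippedGossip," arXiv:2202.01545, 2022.

[17] T. Li, M. Fu, L. Xie, and J.-F. Zhang, "Distributed consensus with limited communication data rate," *IEEE Trans. Autom. Control*, vol. 56, 2011.

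[18] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, vol. 1, 1986.

[19] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

[20] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
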